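\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }

\begin{document}

\title{On the eigenspaces of RCP sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that all infinite right products from a set of matrices converge, and
that the right $1$-eigenspaces of the matrices have dimension $s\ge1$ and lie in
one subspace of dimension $s+n$. For $n=0$, the situation studied by Holtz, the
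left $1$-eigenspaces coincide. For $n\ge1$, they are shown to form a set of
topological dimension less than $n$ over $\C$ and less than $n/2$ over $\R$. Up
to homeomorphism, every nonempty compact metric space within this bound occurs,
even for a set of orthogonal projections.
\end{abstract}

{\footnotesize
{\bf Key words.} Infinite matrix products, RCP sets, orthogonal projections,
topological dimension.

\smallskip
{\bf AMS subject classification.} 15A60, 40A20, 54F45\par}

\section{Introduction}

Let $\F$ be $\R$ or $\C$, and take matrices in $\F^{d\times d}$ with the block
structure
\begin{equation}\label{triag}
A=\begin{bmatrix} I_s & B\\ 0 & C\end{bmatrix},\qquad 1\le s<d .
\end{equation}
Let the blocks $C$ be uniformly contracting, meaning that one matrix norm of all
of them is bounded by a number less than $1$. Holtz~\cite[Theorem 2.1]{H} showed
that a product $A_1A_2\cdots$ of such matrices converges exactly when
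$B_j(I-C_j)^{-1}$ does. A set all of whose right (left) infinite products converge
is called an RCP (LCP) set. She deduced~\cite[Corollary 2.3]{H} that a set of
such matrices is RCP exactly when $B(I-C)^{-1}$ is the same for all its members.

The last result is a statement about the eigenspaces
$$E(A):=\{y\in\F^{d}: Ay=y\},\qquad L(A):=\{x\in\F^{1\times d}: xA=x\}.$$
In~(\ref{triag}), $E(A)$ does not depend on $A$, and $L(A)$ is the row space of
$[\,I\ \ B(I-C)^{-1}]$. So, in an RCP set, a common right eigenspace forces a
common left one. This note determines how much of that rigidity is left when the
right eigenspaces are allowed to move.

Say that a nonempty set $\Sigma\subset\F^{d\times d}$ has {\em type\/} $(s,n)$,
where $1\le s<d$ and $0\le n\le d-s$, if the spaces $E(A)$, $A\in\Sigma$, have
dimension $s$ and lie in one subspace of dimension $s+n$. Holtz's sets have type
$(s,0)$. Put
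$$m:=n\quad\mbox{if }\F=\R,\qquad m:=2n\quad\mbox{if }\F=\C .$$
Regard $E(\Sigma):=\{E(A):A\in\Sigma\}$ and $L(\Sigma):=\{L(A):A\in\Sigma\}$ as
subsets of Grassmannians, and write $\dim$ for topological (covering) dimension.
Theorems~\ref{bound} and~\ref{example} give the following answer.
\begin{quote}\em
For $n\ge1$, a nonempty compact metric space $X$ is homeomorphic to $L(\Sigma)$
for some RCP set $\Sigma$ of type $(s,n)$ if and only if $2\dim X<m$.
\end{quote}
The bound does not depend on $s$ or $d$ and needs no contraction hypothesis. It
follows that the left eigenspaces still coincide in every compact RCP set of type
$(s,n)$ with connected $E(\Sigma)$ if $m\le2$, but not if $m\ge3$. For instance,
$\R^{4\times4}$ and $\C^{3\times3}$ contain arcs of rank-one orthogonal
projections all of whose infinite products converge.

Daubechies and Lagarias~\cite{DL} showed that a finite RCP set has a common left
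$1$-eigenspace exactly when its limit function is continuous. Infinite bounded
RCP sets were studied by Berger and Wang~\cite{BW}, and their closures by
Shen~\cite{Sh}. The closest result is stated by
Vladimirov~\cite[Theorem 8.1]{V}: for orthogonal projections onto lines in
$\R^2$, convergence of all products amounts to the set of lines being nowhere
dense. There $\dim L(\Sigma)=0$. No dimension bound for general RCP sets, and no
example with $\dim L(\Sigma)>0$, seems to have been published.

Several ideas below come from elsewhere. Arcs that cannot be crossed by chains
with a small sum of squared steps go back to Whitney~\cite{W}; there are none in
the plane~\cite{BS}. The proof of the bound ends with Minty's change of
variables~\cite{M} and with Ferry's lemma, used as in the work of Fathi, Figalli
and Rifford~\cite{FFR} on Mather quotients. The example rests on a quantitative
form of Sternfeld's embedding~\cite{St} of a $k$-dimensional compactum into the
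product of $k$ dendrites and an interval.

\section{A dimension bound}

\begin{theorem}\label{bound}
Let $\Sigma\subset\F^{d\times d}$ be an RCP set of type $(s,n)$. If $n=0$, then
$L(\Sigma)$ is a single point. If $n\ge1$, then $2\dim L(\Sigma)<m$.
\end{theorem}

\begin{proof}
Until the last paragraph of the proof, assume that $\Sigma$ is bounded. Euclidean
norms are denoted by $|\cdot|$.

\step{Step 1: a convex semigroup.}
Let $\cS_0$ consist of $I$ and all finite products from $\Sigma$. It is an RCP
set. It is also bounded, since a bounded RCP set generates a bounded
semigroup~\cite{BW}. Its closed convex hull $\cS$ is therefore a compact convex
semigroup.

The set $\cS$ is RCP as well. Indeed, if $S'_1,S'_2,\dots$ are convex combinations
of members of $\cS_0$, choose independent random matrices $\Omega_j\in\cS_0$ with
means $S'_j$. Then $S'_1\cdots S'_j$ is the mean of $\Omega_1\cdots\Omega_j$, so
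it converges by bounded convergence. Given $S_j\in\cS$ and $\varepsilon>0$, choose
such $S'_j$ with $\|S_j-S'_j\|\le2^{-j}\varepsilon$. By telescoping,
$\|S_1\cdots S_j-S'_1\cdots S'_j\|\le\varepsilon\max_{S\in\cS}\|S\|^2$ for all
$j$. Hence $(S_1\cdots S_j)$ is a Cauchy sequence.

It follows that, for row vectors $x$ and $x'$,
\begin{equation}\label{sep}
x\cS=x'\cS\quad\Longrightarrow\quad x=x'.
\end{equation}
For if $x'=xS$ and $x=x'S'$, the partial products of $SS'SS'\cdots$ take $x$
alternately to $x'$ and $x$.

Let $W$ be a subspace of dimension $s+n$ containing all $E(A)$, $A\in\Sigma$. Let
$\cP$ be the compact set of idempotents in $\cS$ that have rank $s$ and range in
$W$. For $A\in\Sigma$, the matrix $\lim A^j$ lies in $\cP$ and has the same
$1$-eigenspaces as $A$. Thus $L(\Sigma)\subset L(\cP)$. If $P,Q\in\cP$ have the
same range, the partial products of $PQPQ\cdots$ are alternately $P$ and $Q$. So,
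as in~\cite{H},
\begin{equation}\label{inj}
E\mbox{ is injective on }\cP .
\end{equation}
This settles the case $n=0$. Now let $n\ge1$.

\step{Step 2: coordinates that do not increase under $\cS$.}
Fix $P_0\in\cP$. Choose a basis in which $P_0=I_s\oplus0$ and $W$ is spanned by the
first $s+n$ unit vectors. Let $\cQ$ be a compact neighborhood of $P_0$ in $\cP$;
it will be shrunk finitely many times. Each $P\in\cQ$ factors as
$$P=Y_PZ_P,\qquad Y_P=\begin{bmatrix}I_s\\U_P\\0\end{bmatrix},\qquad Z_PY_P=I_s .$$
Here $Z_P$ consists of the first $s$ rows of $P$, which span $L(P)$, and
$U_P\in\F^{n\times s}$ is a smooth function of $E(P)$.

For $y\in\F^d$, put $N_y(x):=\max_{S\in\cS}\re(xSy)$. These functions are convex
and Lipschitz, and $N_y(xS)\le N_y(x)$ for $S\in\cS$. Their values at $x$ determine
the compact convex set $x\cS$, so by~(\ref{sep}) they separate points.

Identify $\F^{1\times s}$ with $\R^r$, where $r=s$ or $2s$. By the
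Stone--Weierstrass theorem, there is a map $H:\R^r\to\R^r$, polynomial in finitely
many of the functions $\xi\mapsto N_y(\xi Z_{P_0})$, with $|H(\xi)-\xi|\le1/2$ on
the unit ball. By Brouwer's theorem, the image of that ball contains the ball of
radius $1/2$. By the area formula, the Jacobian of $H$ is nonzero on a set of
positive measure. By Rademacher's theorem, this set contains a point $\xi_0$ at
which the finitely many functions are all differentiable. By the chain rule, $r$
of them have independent differentials at $\xi_0$.

Let $N:=(N_{y_1},\dots,N_{y_r})$ correspond to these $r$ functions, and put
$F_P(\xi):=N(\xi Z_P)$. The derivative $J$ of $F_{P_0}$ at $\xi_0$ is an invertible
real-linear map. The components of $F_P$ are convex, uniformly Lipschitz, and
continuous in $(P,\xi)$. As $(P,\xi)\to(P_0,\xi_0)$, every limit of their
subgradients is a subgradient at $(P_0,\xi_0)$, and hence is the corresponding row
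of $J$. Apply the subgradient inequality at $\xi$ and at $\xi'$. After shrinking
$\cQ$, this gives an open ball $\cB$ about $\xi_0$ such that
\begin{equation}\label{lin}
\|F_P(\xi)-F_P(\xi')-J(\xi-\xi')\|_1\le\tfrac14\|J(\xi-\xi')\|_1
\qquad(\xi,\xi'\in\cB,\ P\in\cQ).
\end{equation}
The sum of the entries of $Ja$ is a real-linear function of $a\in\F^{1\times s}$.
Write it as $\re(ag)$ with $g\in\F^s$, and put $u_P:=U_Pg\in\F^n$.

\step{Step 3: a quadratic estimate.}
Fix $\hat\xi\in\cB$. By~(\ref{lin}), the map
$\xi\mapsto\xi-J^{-1}(F_P(\xi)-F_{P_0}(\hat\xi))$ is $\frac14$-Lipschitz on $\cB$
in the norm $\|J\xi\|_1$. For $P$ near $P_0$, it takes a small closed ball of that
norm about $\hat\xi$ into itself. Its fixed point $\xi_P$ is continuous in $P$,
and $\xi_{P_0}=\hat\xi$. Put $x_P:=\xi_PZ_P\in L(P)$. Then $N(x_P)$ does not depend
on $P$. Shrink $\cQ$ so that $x_P$ is defined and $x_PY_Q\in\cB$ for all
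$P,Q\in\cQ$.

Let $a_{PQ}:=(x_P-x_Q)Y_Q=x_PY_Q-\xi_Q$, so that
\begin{equation}\label{move}
x_PQ=x_Q+a_{PQ}Z_Q .
\end{equation}
The vector
$$h:=F_Q(\xi_Q+a_{PQ})-F_Q(\xi_Q)=N(x_PQ)-N(x_P)$$
has no positive entries, and $\|h-Ja_{PQ}\|_1\le\frac14\|Ja_{PQ}\|_1$
by~(\ref{lin}). Therefore
$$-\re(a_{PQ}\,g)\ge\|h\|_1-\tfrac14\|Ja_{PQ}\|_1\ge\tfrac12\|Ja_{PQ}\|_1 .$$
Exchange $P$ and $Q$, add, and use $a_{PQ}+a_{QP}=-(x_P-x_Q)(Y_P-Y_Q)$. If $\eta_P$
denotes the row of entries $s+1,\dots,s+n$ of $x_P$, the result is
$$\|Ja_{PQ}\|_1+\|Ja_{QP}\|_1\le2\re\big[(\eta_P-\eta_Q)(u_P-u_Q)\big].$$
By~(\ref{move}), each point $x_QS$ of $x_Q\cS$ differs from the point $x_PQS$ of
$x_P\cS$ by $a_{PQ}Z_QS$, and likewise with $P$ and $Q$ exchanged. So the Hausdorff
distance satisfies
\begin{equation}\label{haus}
\operatorname{dist}(x_P\cS,x_Q\cS)\le c\,\re\big[(\eta_P-\eta_Q)(u_P-u_Q)\big]
\end{equation}
for a constant $c>0$. Note also that if $L(P)=L(Q)$, then $x_PQ=x_P$, so $h=0$,
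$a_{PQ}=0$ and $x_P=x_Q$.

Now let $\hat\xi$ run through a basis of $\F^{1\times s}$ contained in $\cB$. After
$\cQ$ is shrunk once more, the resulting vectors $x_P^1,\dots,x_P^s$ form a basis
of $L(P)$. They satisfy~(\ref{haus}) with the same $u_P$ and a common $c$. Put
$$\delta(L(P),L(Q)):=\frac1c\sum_{i=1}^s\operatorname{dist}(x_P^i\cS,x_Q^i\cS),
\qquad v_P:=\sum_{i=1}^s\eta_P^i .$$
Then $\delta$ is well defined by the remark after~(\ref{haus}), and it is a metric
on $L(\cQ)$ by~(\ref{sep}). It is continuous in $(P,Q)$ and $\cQ$ is compact, so it
induces the usual topology of $L(\cQ)$. Summing~(\ref{haus}) gives
\begin{equation}\label{key}
\delta(L(P),L(Q))\le\re\big[(v_P-v_Q)(u_P-u_Q)\big]\qquad(P,Q\in\cQ).
\end{equation}

\step{Step 4: the dimension.}
Put $w_P:=v_P^*+u_P\in\F^n=\R^m$. The right side of~(\ref{key}) is at most
$|w_P-w_Q|^2/4$. In particular, $w_P$ determines $L(P)$.

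Ferry's lemma~\cite[Lemma A.1]{FFR} says that if a map $\Psi$ from a subset of
$\R^m$ to a metric space satisfies $\delta(\Psi(w),\Psi(w'))\le c|w-w'|^p$ with
$p>1$, then its image has zero Hausdorff measure in dimension $m/p$. Thus
$(L(\cQ),\delta)$ has zero Hausdorff measure in dimension $m/2$. A separable metric
space of topological dimension $k$ has positive $k$-dimensional Hausdorff
measure~\cite[Chapter VII]{HW}. Hence $\dim L(\cQ)<m/2$.

A countable union of compact sets of dimension at most $k$ has dimension at most
$k$, and so has each of its subsets~\cite[Chapter III]{HW}. Finitely many
neighborhoods $\cQ$ cover $\cP$, so $L(\Sigma)$ lies in a compact set $L(\cP)$ of
dimension less than $m/2$.

Finally, an unbounded $\Sigma$ is an increasing union of countably many bounded
sets. The case $n=0$ follows at once, and the case $n\ge1$ by the sum theorem just
quoted.
\end{proof}

\section{A universal example}

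\begin{theorem}\label{example}
Let $s,n\ge1$ and $d\ge s+n$, and let $X$ be a nonempty compact metric space with
$2\dim X<m$. Then every neighborhood of $I_s\oplus0$ in $\F^{d\times d}$ contains
an RCP set $\Sigma$ of orthogonal projections, of type $(s,n)$, such that
$\Sigma$, $E(\Sigma)$ and $L(\Sigma)$ are all homeomorphic to $X$.
\end{theorem}

\begin{proof}
Let $k:=\dim X$. Steps 1--5 produce a continuous injection
$u=(t_1,\dots,t_k,z):X\to\C^k\times\R$, viewed as a column, a continuous function
$\psi:X\to\R$, and a constant $c$ such that
\begin{itemize}
\item[(a)] every sequence $(x_h)$ in $X$ with
$\sum_h|u(x_{h+1})-u(x_h)|^2<\infty$ converges;
\item[(b)] $|\psi(x')-\psi(x)-\im\,u(x)^*u(x')|\le c\,|u(x')-u(x)|^2$ for all
$x,x'\in X$.
\end{itemize}
In Step 6, property (a) will make a product of projections tend to zero unless its
factors converge. Property (b) will control its complex phase.

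\step{Step 1: plane trees.}
Identify $\C$ with $\R^2$. Let $M:=30001$. Fix finitely many open discs of diameter
$1/(8M)$, say $K_0$ of them, whose translates by $10\Z^2$ cover the plane. Put
$K:=2K_0^k$. Choose a multiple $q$ of $8$ such that $R:=40q\ge10^4K$, and put
$\sigma_j:=R^{-j}$.

The {\em spine\/} is the following simple path in the square grid of mesh $1/q$. It
follows the real axis from $0$ to $1/4$. It then sweeps the rectangle
$[\frac14,\frac34]\times[-\frac18,\frac18]$ along consecutive vertical grid lines,
alternately up and down, using only the upper half of the first line and the lower
half of the last. Finally, it follows the real axis from $3/4$ to $1$. The spine has
length $1+q/8$ and is symmetric about the point $1/2$.

Call its grid segments {\em links}. At the midpoint of each link attach one
perpendicular segment of length $1/(4q)$, a {\em tooth}, whose free end is its
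{\em tip}. There are more than $K$ teeth; color them $1,\dots,K$ cyclically along
the spine. The spine and the teeth form a tree $G$ made of edges of the lattice
$R^{-1}\Z^2$. Apart from $0$ and $1$, it lies in the open square with diagonal
$[0,1]$.

Put $T_0:=[0,1]$. Given a finite tree $T_j$ made of edges of $\sigma_j\Z^2$, obtain
$T_{j+1}$ by replacing each edge $e$ with the image $G_e$ of $G$ under an
orientation-preserving similarity that takes $[0,1]$ to $e$. Open squares whose
diagonals are distinct lattice edges are disjoint, so $T_{j+1}$ is again a tree.

Let $d_j$ be the path metric of $T_j$. For $j\ge1$, the tree $T_j$ consists of
links, which are edges of $40\sigma_j\Z^2$, and teeth of length $10\sigma_j$. Two
of these segments either meet at an angle $\pi/2$ or $\pi$, or are more than
$10\sigma_j$ apart. Hence, for all $j\ge0$ and $p,p'\in T_j$,
\begin{equation}\label{tree}
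|p-p'|\le5\sigma_j\quad\Longrightarrow\quad d_j(p,p')\le\sqrt2\,|p-p'|.
\end{equation}
Also, a point of $T_j$ within $5\sigma_j$ of a tip lies on that tooth and on no
spine.

Define a continuous {\em folding map\/} $f_j:T_j\to T_{j+1}$ as follows. It fixes the
endpoints of each edge $e$. As $p$ crosses $e$, the point $f_j(p)$ traverses the
spine of $G_e$ at constant speed $M$ times, alternately forward and backward. This
is possible because $M$ is odd. Clearly $|f_j(p)-p|\le\sigma_j$.

\step{Step 2: the map $u$.}
Choose pairs $(X'_j,X''_j)$, $j\ge0$, of disjoint closed subsets of $X$ such that
any two distinct points lie in opposite members of some pair. Continuous maps
$$u^j=(t_1^j,\dots,t_k^j,z^j):X\to (T_j)^k\times\R$$
will be defined recursively, starting from $u^0:=0$.

Given $u^j$, take all intersections of $X\setminus X'_j$ or $X\setminus X''_j$ with
a set
$$\{x:\ t_i^j(x)\in\sigma_j(D_i+10\Z^2)\mbox{ for }i=1,\dots,k\},$$
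where each $D_i$ is one of the $K_0$ discs. They form an open cover
$V_1,\dots,V_K$ of $X$, the {\em cover of stage\/} $j$.

By Ostrand's theorem~\cite{O}, a compact metric space of dimension $k$ is covered by
$k+1$ finite families $\cF_0,\dots,\cF_k$, each consisting of pairwise disjoint
nonempty closed sets of arbitrarily small diameter. Take the diameters so small
that each of these sets $F$ has an open neighborhood $O_F$ with the following
properties: it lies in some $V_{\gamma(F)}$; its images under $z^j$ and under each
$f_j\circ t_i^j$ have diameter at most $\sigma_{j+1}$, the latter in $d_{j+1}$; and
the neighborhoods within one family are disjoint. Let $\chi_F:X\to[0,1]$ be
continuous, equal to $1$ on $F$, and supported in $O_F$.

Let $1\le i\le k$. Each point of a spine in $T_{j+1}$ is within path distance
$(40K+10)\sigma_{j+1}$ of a tip of any given color. So, for $F\in\cF_i$, there is a
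tip $p_F$ of color $\gamma(F)$ within path distance $51K\sigma_{j+1}$ of every
point of $f_j(t_i^j(O_F))$. For $x\in O_F$, let $t_i^{j+1}(x)$ be the point at the
fraction $\chi_F(x)$ of the way from $f_j(t_i^j(x))$ to $p_F$ in $T_{j+1}$. The
union of the spines is a subtree, so this point lies on a spine or on the tooth of
$p_F$. Outside the sets $O_F$, $F\in\cF_i$, put $t_i^{j+1}:=f_j\circ t_i^j$.

Similarly, for $F\in\cF_0$, choose $z_F\in10\sigma_{j+1}(\gamma(F)+K\Z)$ within
$51K\sigma_{j+1}$ of every point of $z^j(O_F)$. Put
$z^{j+1}:=(1-\chi_F)z^j+\chi_Fz_F$ on each such $O_F$, and $z^{j+1}:=z^j$ elsewhere.

Then $u^{j+1}$ is continuous, and
\begin{equation}\label{close}
d_{j+1}\big(t_i^{j+1}(x),f_j(t_i^j(x))\big)\le51K\sigma_{j+1}\le\sigma_j/2 .
\end{equation}
Thus $\|u^{j+1}(x)-u^j(x)\|_\infty\le3\sigma_j/2$, where $\|\cdot\|_\infty$ is the
largest modulus of a coordinate. The maps $u^j$ converge uniformly to a map $u$,
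and
\begin{equation}\label{limit}
\|u(x)-u^j(x)\|_\infty\le2\sigma_j .
\end{equation}

\step{Step 3: separation.}
Fix a stage $j$. Suppose that $x\in F\in\cF_i$ with $i\ge1$ and that
$|t_i(x)-t_i(x')|\le\sigma_{j+1}$. By~(\ref{limit}), $t_i^{j+1}(x')$ is within
$5\sigma_{j+1}$ of $p_F$, so it lies on the tooth of $p_F$ and on no spine. By
construction, $x'\in O_{F'}$ for some $F'\in\cF_i$ with $p_{F'}=p_F$. Hence
$x'\in V_{\gamma(F)}$. This observation has two consequences.

First, suppose that $\|u(x)-u(x')\|_\infty\le\sigma_{j+1}$. Then $x$ and $x'$ lie in
a common $V_\gamma$. This has just been shown if either point lies in a member of
some $\cF_i$, $i\ge1$. Otherwise $x\in F$ and $x'\in F'$ with $F,F'\in\cF_0$, and
$|z_F-z_{F'}|\le5\sigma_{j+1}$ forces $\gamma(F)=\gamma(F')$. No $V_\gamma$ meets
both $X'_j$ and $X''_j$, and $j$ is arbitrary, so $u$ is injective.

For the same $x$ and $x'$, the difference $t_i^j(x)-t_i^j(x')$ is within
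$\sigma_j/(8M)$ of $10\sigma_j\Z^2$. Its modulus is at most $5\sigma_j$
by~(\ref{limit}), hence at most $\sigma_j/(8M)$. Now~(\ref{tree}) and~(\ref{limit})
show that $\|u(x)-u(x')\|_\infty\le\sigma_{j+1}$ implies
\begin{equation}\label{small}
d_j\big(t_i^j(x),t_i^j(x')\big)\le\frac{\sigma_j}{4M},\qquad
d_{j+1}\big(t_i^{j+1}(x),t_i^{j+1}(x')\big)<8\sigma_{j+1}.
\end{equation}

Second, let $Y\subset X$ be a connected set on which $t_1,\dots,t_k$ are constant.
If $Y$ meets some $F\in\cF_i$, $i\ge1$, then $Y\subset V_{\gamma(F)}$. Otherwise
$Y$ is covered by $\cF_0$ and lies in one of its members. So, at every stage, $Y$
lies in a single $V_\gamma$. Therefore $Y$ has at most one point.

\step{Step 4: property\/ {\rm (a)}.}
Fix $i\in\{1,\dots,k\}$. The claim is that, for every $j$ and every finite sequence
$x_0,\dots,x_\ell$ in $X$,
\begin{equation}\label{chain}
d_j\big(t_i^j(x_0),t_i^j(x_\ell)\big)\ge2\sigma_j\quad\Longrightarrow\quad
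\sum_{h=1}^{\ell}\|u(x_h)-u(x_{h-1})\|_\infty^2\ge\sigma_{j+1}^2 .
\end{equation}
Use induction on $\ell$, for all $j$ at once; the case $\ell=0$ is vacuous. There is
nothing to prove if some term of the sum exceeds $\sigma_{j+1}^2$. So assume that
none does. Then~(\ref{small}) holds for consecutive points.

The arc of $T_j$ from $t_i^j(x_0)$ to $t_i^j(x_\ell)$ contains a whole edge $e$.
Identify $e$ affinely with $[0,M]$, in the direction of that arc, and let $\tau_h$
be the point of $e$ nearest to $t_i^j(x_h)$ in $d_j$. Then $\tau_0=0$,
$\tau_\ell=M$, and $|\tau_h-\tau_{h-1}|\le1/4$. If $\tau_h$ is interior to $e$, it
equals $t_i^j(x_h)$.

For $\nu=0,\dots,M-1$, take the block of indices from the first $h$ with
$\tau_h>\nu$ to the first $h$ with $\tau_h\ge\nu+1/2$. These $M$ blocks are
disjoint. At the two ends of block $\nu$, the values of $\tau$ lie in $(\nu,\nu+1)$
and differ by at least $1/4$. The map $f_j$ stretches $[\nu,\nu+1]$ uniformly over a
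spine of length at least $q\sigma_j/8=R^2\sigma_{j+1}/320$. By~(\ref{close}), the
values of $t_i^{j+1}$ at the ends of the block are therefore at path distance at
least
$$\Big(\frac{R^2}{1280}-102K\Big)\sigma_{j+1}\ge\frac{R^2}{2000}\,\sigma_{j+1}.$$

Starting from the beginning of the block, cut it each time the path distance of
$t_i^{j+1}(x_h)$ from its value at the previous cut first reaches $2\sigma_{j+1}$.
By~(\ref{small}), that distance is then less than $10\sigma_{j+1}$. So the block
contains at least $(R^2/2000-2)/10\ge R^2/30000$ complete pieces. The $M$ blocks
together contain at least $R^2$ pieces, no two of which share a step. Each has fewer
than $\ell$ steps and satisfies the hypothesis of~(\ref{chain}) at level $j+1$. By
induction, the sum is at least $R^2\sigma_{j+2}^2=\sigma_{j+1}^2$, as claimed.

Now let $(x_h)$ be as in (a). For each $j$, some tail of the series is less than
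$\sigma_{j+1}^2$. By~(\ref{chain}) and~(\ref{limit}),
$|t_i(x_h)-t_i(x_{h'})|\le6\sigma_j$ for all large $h,h'$. So each sequence
$(t_i(x_h))$ converges. Since $u$ is a homeomorphism onto its compact image, the
distance from $x_h$ to $x_{h+1}$ tends to zero. The limit points of $(x_h)$
therefore form a connected set. The functions $t_i$ are constant on this set, so by
Step 3 it is one point. This proves (a).

\step{Step 5: property\/ {\rm (b)}.}
Give $\C\times\R$ the Heisenberg metric
$$\varrho\big((p,a),(p',a')\big):=
\max\big\{|p'-p|,\ |a'-a-\im(\bar pp')|^{1/2}\big\}.$$
It is complete and induces the usual topology. The triangle inequality follows from
$\im(\bar pp'+\bar p'p''-\bar pp'')=\im\big(\overline{(p'-p)}\,(p''-p')\big)$.
For $p\in T_j$, put
$$\Lambda_j(p):=\Big(p,\ \im\int_0^p\bar\zeta\,d\zeta\Big),$$
where the integral is taken along $T_j$. A segment from $p$ to $p'$ contributes
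$\im(\bar pp')$, so $\Lambda_j$ is $1$-Lipschitz from $d_j$ to $\varrho$. By its
central symmetry, the spine of $G_e$ contributes the same amount as $e$. Hence
$\Lambda_{j+1}=\Lambda_j$ at the endpoints of the edges of $T_j$.

Let $p$ be an endpoint of an edge containing $t_i^j(x)$. Then
$d_j(p,t_i^j(x))\le\sigma_j$ and, by~(\ref{close}),
$d_{j+1}(p,t_i^{j+1}(x))\le(2+q/8)\sigma_j$. It follows that
$$\varrho\big(\Lambda_j(t_i^j(x)),\Lambda_{j+1}(t_i^{j+1}(x))\big)\le R\sigma_j .$$
So $\Lambda_j\circ t_i^j$ converges uniformly to a continuous map
$\lambda_i=(t_i,\psi_i)$, and is within $2R\sigma_j$ of it.

If $|t_i(x)-t_i(x')|\le\sigma_j$, then~(\ref{limit}) and~(\ref{tree}) give
$\varrho(\lambda_i(x),\lambda_i(x'))\le(4R+8)\sigma_j$. This holds for every $j$,
and $\lambda_i$ is bounded. Hence $\varrho(\lambda_i(x),\lambda_i(x'))$ is at most a
constant times $|t_i(x)-t_i(x')|$. Square this inequality and sum over $i$. As $z$
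is real, (b) follows with $\psi:=\psi_1+\dots+\psi_k$.

\step{Step 6: the matrices.}
If $\F=\C$, then $k+1\le n$, so $u$ can be regarded as a map into $\C^n$. If
$\F=\R$, then $2k+1\le n$. In that case regard $u$ as a map into $\R^n$ and replace
$\psi$ by $0$, so that (b) is trivial. Replacing $(u,\psi)$ by
$(\varepsilon u,\varepsilon^2\psi)$ preserves (a) and (b), so $\max|u|$ may be taken
as small as desired, and at most $1/4$. Put
$$b(x):=\begin{bmatrix}\sqrt{1-|u(x)|^2}\\u(x)\end{bmatrix},\qquad
y(x):=e^{-\mathrm i\psi(x)}b(x),\qquad
A(x):=I_{s-1}\oplus y(x)y(x)^*\oplus0_{d-s-n}.$$
The set $\Sigma:=A(X)$ consists of orthogonal projections, has type $(s,n)$, and lies
as close to $I_s\oplus0$ as desired. The line through $b(x)$ determines $u(x)$, so
$\Sigma$, $E(\Sigma)$ and $L(\Sigma)$ are homeomorphic to $X$.

For $x,x'\in X$, let $\theta:=|b(x')-b(x)|$ and $\omega:=\im\,u(x)^*u(x')$. Then
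$$|u(x')-u(x)|\le\theta\le1,\qquad|\omega|\le\theta/4,\qquad
b(x)^*b(x')=1-\theta^2/2+\mathrm i\omega=e^{\mathrm i\omega}+O(\theta^2).$$
Together with (b), this gives a constant $c'$ such that
\begin{equation}\label{factor}
|y(x)^*y(x')|^2\le1-\theta^2/2,\qquad|1-y(x)^*y(x')|\le c'\theta^2 .
\end{equation}
Take any sequence $(x_h)$ in $X$. Write $y_h:=y(x_h)$ and
$\theta_h:=|b(x_{h+1})-b(x_h)|$. The middle block of $A(x_1)\cdots A(x_\ell)$ is
$$\Big(\prod_{h<\ell}y_h^*y_{h+1}\Big)\,y_1y_\ell^* .$$
If $\sum\theta_h^2=\infty$, it tends to zero by the first inequality
in~(\ref{factor}). If $\sum\theta_h^2<\infty$, the scalar factor converges by the
second inequality, and $(y_\ell)$ converges by (a). So $\Sigma$ is an RCP set.
\end{proof}

Two consequences follow. In the first, no type is prescribed, and $L(\Sigma)$ lies
in the disjoint union of the Grassmannians.

\begin{corollary}
For $d\ge2$, the largest value of $\dim L(\Sigma)$ over all RCP sets
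$\Sigma\subset\F^{d\times d}$ is $d-2$ if $\F=\C$, and $\lfloor d/2\rfloor-1$ if
$\F=\R$.
\end{corollary}

\begin{proof}
For $1\le s<d$, apply Theorem~\ref{bound} with $n=d-s$ to the members of $\Sigma$
whose $1$-eigenspaces have dimension $s$. The other members contribute at most two
points. The bound is attained by Theorem~\ref{example} with $s=1$, $n=d-1$, and $X$
a cube.
\end{proof}

The second extends Holtz's description of RCP sets to moving right eigenspaces and
shows where the extension stops.

\begin{corollary}
Let $\Sigma$ be a compact set of type $(s,n)$. Suppose that
\begin{itemize}
\item[\rm(i)] any two points of $E(\Sigma)$ are joined by a rectifiable path in
$E(\Sigma)$, or
\item[\rm(ii)] $E(\Sigma)$ is connected and $m\le2$.
\end{itemize}
Then $\Sigma$ is an RCP set if and only if one similarity brings all its members to
the form
\begin{equation}\label{lower}
\begin{bmatrix}I_s&0\\B&C\end{bmatrix}
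\end{equation}
with uniformly contracting blocks $C$. For every type with $m\ge3$, the equivalence
fails for some compact $\Sigma$ such that $E(\Sigma)$ is an arc.
\end{corollary}

\begin{proof}
The transposes of the matrices~(\ref{lower}) have the form~(\ref{triag}), with
bounded off-diagonal blocks and uniformly contracting lower right blocks. Such
matrices form an LCP set~\cite{DL}. This gives sufficiency.

Let $\Sigma$ be RCP, and use the notation of the proof of Theorem~\ref{bound}. The
first task is to show that $L(\Sigma)$ is one point, and one may assume $n\ge1$.
By~(\ref{inj}) and compactness, $P\in\cP$ is a continuous function of $E(P)$. In
case (ii), $L(\Sigma)$ is therefore connected. It has dimension zero, so it is a
point. In case (i), lift a rectifiable path to $\cP$. On a subpath lying in one
neighborhood $\cQ$, the curve $u_P$ has finite length and $v_P$ is uniformly
continuous. Summing~(\ref{key}) over finer and finer partitions shows that $L(P)$ is
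constant on the subpath, and hence on the whole path.

A common left $1$-eigenspace yields the form~(\ref{lower}). Since the powers of each
$A\in\Sigma$ converge, its eigenvalue $1$ is semisimple, so $I-C$ is invertible. The
inverses are bounded by compactness. If $C_1\cdots C_j\to D$, then $D(I-C_j)\to0$,
so $D=0$. A bounded set all of whose infinite right products vanish has joint
spectral radius less than $1$ by~\cite{BW}, and is then uniformly contracting
by~\cite{RS}.

For the last assertion, take $X=[0,1]$ in Theorem~\ref{example}. Then $L(\Sigma)$ is
an arc, whereas matrices~(\ref{lower}) with contracting $C$ share their left
$1$-eigenspace.
\end{proof}

\end{document}
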